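# All metastable states of a strongly long-ranged Riesz gas pushed by a hard wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the local minima of the energy of $N$ particles on a line, held in a harmonic trap to the left of a hard wall at $W$ and repelling through the Riesz potential $-|x_i-x_j|^{|k|}$ with $-2<k<-1$. This energy is not convex. Nevertheless, for every $N\geq2$, a local minimum is determined up to relabelling by the number $n$ of particles on the wall. At a given $W$, the values of $n$ that occur are consecutive. Neighbouring minima are joined through a unique saddle, and the lowest barrier between any two minima is reached by transferring one particle at a time. For large $N$ and $W=wN^{1/(k+2)}$, we compute the number of local minima to leading order. It is proportional to $N$ on an explicit interval of $w$. We also show that the two-piece density proposed for this gas by Kethepalli et al. is the large-$N$ profile of the metastable states at their limit of stability under compression.

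## 1. Introduction

Pushing a repulsive gas with a hard wall is the standard way to study the large deviations of its rightmost particle. The best known examples are Dyson's log gas [1] and the one-dimensional one-component plasma [2]. Both belong to the family of Riesz gases, with energy

$$E=\frac12\sum_{i=1}^N x_i^2+\operatorname{sgn}(k)\sum_{i<j}|x_i-x_j|^{-k},\qquad x_i\le W. \tag{1}$$

They correspond to $k\to0$ and $k=-1$. This paper concerns the strongly long-ranged regime $-2<k<-1$, and we write

$$a=|k|\in(1,2),\qquad \theta=a-1\in(0,1),\qquad s=k+2=1-\theta .$$

Without the wall, the gas occupies $|x|\le l^{\rm uc}N^{1/s}$ for large $N$ [3, 4], where

$$l^{\rm uc}=\tfrac12\big[A_k\,B(1-\tfrac\theta2,1-\tfrac\theta2)\big]^{-1/s},\qquad A_k=\frac{\sin(\pi\theta/2)}{\pi a\theta}.$$

Kethepalli, Kulkarni, Kundu, Majumdar, Mukamel and Schehr [5, 6] placed a wall at $W=wN^{1/s}$. They found a delta peak on the wall, separated from the bulk by a hole. In terms of the scaled distance $r$ from the wall, their profile is

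$$D\,\delta(r)+A_k\frac{(r-h)^{1-\theta/2}(L-r)^{-\theta/2}}{r}\,\mathbb I[h<r<L]. \tag{2}$$

The constants $h$, $L$ and $D=D_k^*(w)$ are fixed by normalisation and by

$$w=\frac{h+L}2-\frac h\theta,\qquad a\theta D=h^{1-\theta/2}L^{-\theta/2}. \tag{3}$$

The bulk disappears at $w_c=-(s/\theta)(a\theta)^{1/s}$. Near $w_c$, the simulations in [5] depended on the initial condition. This was interpreted as a first-order transition between two states, the profile (2) and a pure delta peak.

The large-$N$ energy is, however, strictly convex as a function of the density. Byun, Lee and Yoo [7] proved that its minimiser is a pure delta peak exactly when $w\le-s(2\theta)^{\theta/s}$. For $k=-3/2$ this threshold is $-0.5$, whereas $w_c=-0.5625$ and the transition in [5] was placed at $-0.441$. Higher dimensions are treated in [7, 8]. In a swarming model with Newtonian repulsion, Fetecau and Kovacic [9] found a one-parameter family of steady densities with a boundary peak and a hole.

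These results concern densities. We ask instead about the particles: *how many local minima does the energy (1) have, and how are they connected?* For $k\ge-1$ there is only one, because (1) is strictly convex on ordered configurations. This is the usual route to uniqueness on a line [10]. It fails for $-2<k<-1$, and to our knowledge the local minima in this regime have not been classified. We classify them for every $N$, and the answer also identifies what the profile (2) describes.

Section 2 states the results and Section 3 proves them. Section 4 concludes. The Appendix contains an explicit calculation needed for large $N$.

## 2. Summary of the results

Throughout, $-2<k<-1$ and $N\ge2$. Configurations that differ by a relabelling are identified. By a metastable state we mean a local minimum of (1) on $(-\infty,W]^N$, the ground state included.

*The metastable states.*

**Theorem 1.** There are thresholds, depending on $N$ and $k$,

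$$W_1^+>W_2^+>\dots>W_N^+=0,\qquad W_1^->\dots>W_{N-1}^->W_N^-=-\infty,$$

with $W_n^-<W_{n+1}^+$ for $n<N$, such that the following hold.

(a) If $W\ge W_1^+$, the only local minimum is the ground state of the unconstrained gas.

(b) If $W<W_1^+$, a local minimum with exactly $n$ particles on the wall exists if and only if $n\geq1$ and $W_n^-<W<W_n^+$. It is then unique and strict. We denote it by $X_n$.

(c) The last finite lower threshold is $W_{N-1}^-=w_c\,(N-1)^{1/s}$.

Thus there are at most $N$ local minima, and their occupation numbers are consecutive. At $W_n^+$ the pressure on the wall vanishes. At $W_n^-$, for $n<N$, the state $X_n$ ends in a configuration with a zero mode, which we call *marginal*.

*The barriers.* A *saddle* is a configuration with three properties: the particles off the wall are at distinct positions and feel no force; the particles on the wall are pressed against it; and the Hessian with respect to the particles off the wall has a negative eigenvalue.

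**Theorem 2.** Let $1\le n<N$. A saddle with $n$ particles on the wall exists if and only if both $X_n$ and $X_{n+1}$ exist. It is unique, nondegenerate and of index one. We denote it by $T_n$. If $X_{n_1}$ and $X_{n_2}$ exist, with $n_1<n_2$, then

$$\min_{\gamma}\ \max_{\gamma}E=\max_{n_1\le n<n_2}E(T_n), \tag{4}$$

where $\gamma$ runs over all continuous paths from $X_{n_1}$ to $X_{n_2}$ in $(-\infty,W]^N$. At $W=W_n^-$, a path of strictly decreasing energy leads from the marginal configuration to $X_{n+1}$.

So moving several particles across the hole together never lowers the barrier.

*The large-$N$ limit.* For $z>1$ define

$$\phi(z)=\frac{a\theta\,(z^2-1)^{\theta/2}}{(l^{\rm uc})^{s}},\qquad \psi(z)=s\int_1^z\frac{\phi(t)}{t^2-1}\,dt,$$

$$S^-=\frac{\phi}{\phi+(z-1)\psi},\qquad S^+=\frac{\phi}{\theta(\phi+z\psi)} .$$

Each sign gives a curve in the $(D,w)$ plane, parametrised by $z$:

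$$D=\frac{1-S^\pm}{\psi},\qquad w=l^{\rm uc}\,(S^\pm)^{1/s}\Big(z-\frac{D\phi}{\theta S^\pm}\Big). \tag{5}$$

**Theorem 3.** The curves (5) are the graphs of continuous, strictly decreasing functions $w^-(D)<w^+(D)$ on $(0,1)$. Their ranges are $(w_c,l^{\rm uc})$ and $(0,l^{\rm uc})$ respectively, and the inverse of $w^-$ is $D_k^*$.

(a) If $N\to\infty$ and $n/N\to D\in(0,1)$, then $N^{-1/s}W_n^\pm\to w^\pm(D)$. The scaled empirical density of the marginal configuration converges weakly to the profile (2) at $w=w^-(D)$.

(b) Let $\mathcal N_N(w)$ be the number of local minima at $W=wN^{1/s}$. Let $D^+$ be the inverse of $w^+$, extended by $D^+(w)=1$ for $w\le0$. Then

$$\lim_{N\to\infty}\frac{\mathcal N_N(w)}N=D^+(w)-D_k^*(w)>0\qquad\text{for } w_c<w<l^{\rm uc}. \tag{6}$$

For all other $w$ the limit is zero.

The amplitude $D_k^*(w)$ of [5] is therefore the smallest fraction of particles that the wall can hold in a metastable state. For $w_c<w\le0$, the number of metastable states equals, to leading order, the number of particles in the bulk of (2).

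## 3. Derivation

We use the distances $r_i=W-x_i$ from the wall. It is convenient to allow positive masses $m_i$, so that $n$ coincident particles can be treated as one particle of mass $n$:

$$E=\frac12\sum_i m_i(r_i-W)^2-\sum_{i<j}m_im_j|r_i-r_j|^a .$$

This function is $C^1$ and coercive. Put $f(t)=a\operatorname{sgn}(t)|t|^\theta$ and $K(t)=f'(t)=a\theta|t|^{-s}$. Then

$$\frac{\partial E}{\partial r_i}=m_i(F_i-W),\qquad F_i=F(r_i),\qquad F(t)=t-\sum_jm_jf(t-r_j). \tag{7}$$

We consider $M$ *mobile* particles $r_1<\dots<r_M$, possibly with some *pinned* particles to the left of $r_1$. Pinned particles have indices $j\le0$ and are included in the sum in (7). For a gap $g_p=r_{p+1}-r_p$ we have

$$F_{p+1}-F_p=g_p(1-\Pi_p),\qquad \Pi_p=\sum_jm_j\int_0^1K(r_p+tg_p-r_j)\,dt. \tag{8}$$

The integral equals $ag_p^{-s}$ for $j=p,p+1$ and is no larger for the other $j$. Hence

$$(m_p+m_{p+1})\,ag_p^{-s}\le\Pi_p\le\Big(\sum_jm_j\Big)ag_p^{-s}. \tag{9}$$

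We call a configuration *balanced* if $F_1=\dots=F_M$, that is, if $\Pi_p=1$ for $1\le p<M$. Its mobile particles are then in equilibrium when $W$ equals this common value. The Hessian for the mobile particles is $m_im_jH_{ij}$, where

$$H_{ij}=K(r_i-r_j)\quad(i\ne j),\qquad H_{ii}=\frac1{m_i}\Big(1-\sum_{j\ne i}m_jK(r_i-r_j)\Big). \tag{10}$$

The proof rests on two facts. At a balanced configuration, $H$ is the energy of an electrical network with at most one negative conductance. Moreover, a balanced configuration with singular $H$ solves a strictly convex problem, so there is only one.

Related tools have been used before. Convexity of $K$ across gaps appears in the continuum analysis of Carrillo and Shu [11], and conductance networks appear in recent work on other one-dimensional Riesz systems [12, 13].

### 3.1. The Hessian as a network

For $v\in\mathbb R^M$, the corresponding capital letter denotes partial sums: $V_p=v_1+\dots+v_p$ and $V_0=0$.

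**Lemma 1.** At a balanced configuration,

$$v^THv=\sum_{1\le i\le j\le M}c_{ij}\,(V_j-V_{i-1})^2, \tag{11}$$

with $c_{ij}>0$ for all $(i,j)\ne(1,1)$. If there are no pinned particles, then $c_{11}>0$ as well.

*Proof.* Give the value zero to entries of $H$ with an index $0$ or $M+1$, and put

$$c_{ij}=H_{ij}-H_{i-1,j}-H_{i,j+1}+H_{i-1,j+1}.$$

Telescoping gives $H_{ij}=\sum_{i'\le i,\ j'\ge j}c_{i'j'}$ for $i\le j$, which is (11).

For $i<j$ we have

$$c_{ij}=\int_0^{g_{i-1}}\!\!\int_0^{g_j}K''(r_j-r_i+t+t')\,dt'\,dt>0,$$

where, in this formula only, $g_0=g_M=\infty$.

Now let $1<i<M$. Write $g=g_{i-1}$, $g'=g_i$, $t=g/(g+g')$ and $t'=1-t$. The function $Q=\sum_{j\ne i}m_jK(\cdot-r_j)$ is convex on $(r_{i-1},r_{i+1})$. By balance, its means over the two gaps are $1-m_iag^{-s}$ and $1-m_iag'^{-s}$. Mix the uniform laws on these gaps with weights $t'$ and $t$ respectively. The mixture has barycentre $r_i$, so Jensen's inequality gives

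$$H_{ii}=\frac{1-Q(r_i)}{m_i}\ge a(g+g')^{-s}\beta,\qquad \beta=t't^{-s}+tt'^{-s}>1 .$$

On the other hand,

$$t^{-s}+t'^{-s}-1=\beta+t^\theta+t'^\theta-1\le\beta+2^s-1\le\beta+s .$$

Therefore

$$c_{ii}=H_{ii}-K(g)-K(g')+K(g+g')\ge\frac{a[\beta-\theta(\beta+s)]}{(g+g')^{s}}=\frac{as(\beta-\theta)}{(g+g')^{s}}>0 .$$

For $i=M>1$, the function $Q$ decreases on the last gap, so $Q(r_M)$ is at most its mean there. This gives $H_{MM}\ge ag_{M-1}^{-s}>K(g_{M-1})$, which is $c_{MM}>0$. Without pinned particles the same argument applies to $i=1<M$, while for $M=1$ we have $c_{11}=1/m_1$. ∎

**Lemma 2.** At a balanced configuration, $H$ is positive definite on $\{v_1=0\}$. There are a vector $u$ and a number $\sigma$ such that

$$u_1=1,\qquad Hu=\sigma e_1,\qquad \sigma\le H_{11},\qquad U_p>0\quad(1\le p\le M). \tag{12}$$

If $\sigma>0$, then $H$ is positive definite. If $\sigma=0$, it is positive semidefinite with kernel $\mathbb Ru$. If $\sigma<0$, it is nondegenerate of index one.

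*Proof.* The $(1,1)$ term of (11) is $c_{11}v_1^2$, which gives the first claim. Let $u$ minimise $v^THv$ subject to $v_1=1$, and let $\sigma$ be the minimum. Then $Hu=\sigma e_1$ and $\sigma\le H_{11}$.

We have $U_0=0$ and $U_1=1$. By (11), each $U_p$ with $p\ge2$ is an average of all the others, with positive weights. The maximum principle gives $0<U_p<1$ for these $p$. The three cases follow because $u$ is $H$-orthogonal to $\{v_1=0\}$. ∎

### 3.2. A convex problem for the limit of stability

In this subsection the mobile particles have unit mass and at least one particle is pinned. Let $\Omega$ be the open convex set of strictly ordered mobile configurations to the right of the pinned particles. Put $\bar F=M^{-1}\sum_{i=1}^MF_i$.

**Lemma 3.** Let $r^*\in\Omega$ be balanced, with common value $W^*$ and with $\sigma=0$. Then $r^*$ is the unique solution of

$$W^*=\min\{\bar F(r):\ r\in\Omega,\ \Pi_p(r)\le1\text{ for }1\le p<M\}. \tag{13}$$

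Moreover, $r^*$ is not a local minimum of $E$ at $W=W^*$.

*Proof.* The mutual forces cancel in $\bar F$, so

$$\bar F=\frac1M\sum_{i=1}^M\Big[r_i-\sum_{j\le0}m_jf(r_i-r_j)\Big].$$

Since $f''<0$ on $(0,\infty)$, this function has a positive definite Hessian. Each $\Pi_p$ is convex on $\Omega$, because the argument of $K$ in (8) is affine in $r$ and has a fixed sign. It remains to find nonnegative Lagrange multipliers.

Put $q=u/U_M$ and $y=q-\mathbf 1/M$. Then $Hq=0$ and $Y_0=Y_M=0$. We claim that all $Y_p\ge0$. By (10),

$$(Hy)_i=-\frac1M\Big(1-\sum_{j\le0}m_jK(r_i^*-r_j)\Big),$$

which is strictly decreasing in $i$. Write $y=y^+-y^-$, where $y^\pm$ has partial sums $Y^\pm_p=\max(\pm Y_p,0)$. If $y^-\ne0$, summation by parts gives

$$(y^-)^THy=\sum_{p=1}^{M-1}Y_p^-\big[(Hy)_p-(Hy)_{p+1}\big]>0 .$$

However, $(y^-)^THy^-\ge0$ because $\sigma=0$. Also, by (11),

$$(y^-)^THy^+=-\sum_{i\le j}c_{ij}\big(Y^-_jY^+_{i-1}+Y^-_{i-1}Y^+_j\big)\le0,$$

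since $Y_0=0$ removes the $(1,1)$ term. Together these give $(y^-)^THy\le0$. This contradiction proves the claim.

Summation by parts and (8) now give, for every $r\in\Omega$,

$$\sum_iq_iF_i(r)=\bar F(r)+\sum_{p<M}Y_p\,g_p\,(\Pi_p(r)-1). \tag{14}$$

At $r^*$ the left side has value $W^*$ and gradient $Hq=0$. Since $\Pi_p(r^*)=1$, the same is true of

$$\mathcal L(r)=\bar F(r)+\sum_{p<M}Y_p\,g_p^*\,(\Pi_p(r)-1),$$

in which the prefactors are frozen at $r^*$. The function $\mathcal L$ has a positive definite Hessian on $\Omega$. Every $r\ne r^*$ that is admissible in (13) therefore satisfies $\bar F(r)\ge\mathcal L(r)>W^*$.

Finally, $Hu=0$ and (8) give $\Pi_p(r^*+tu)=1+O(t^2)$. On this line (14) differs from $\mathcal L$ by $O(t^3)$, so

$$\frac d{dt}E(r^*+tu)=U_M\big[\mathcal L(r^*+tu)-W^*\big]+O(t^3).$$

This is positive for small $t\ne0$. Hence the energy is lower than $E(r^*)$ for small $t<0$. ∎

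**Corollary 4.** Take a balanced configuration with $M\ge2$ and common value $W$. Move its first mobile particle strictly to the left and pin it there. For this new set of pinned particles, any balanced configuration with $\sigma=0$ has common value $W^*<W$.

*Proof.* The move decreases $\Pi_p$ for $p\ge2$, since $K$ decreases on $(0,\infty)$. It strictly decreases $F_i$ for $i\ge2$, since $f$ increases. The remaining particles are thus admissible in (13) and have $\bar F<W$. ∎

### 3.3. The metastable states: proof of Theorem 1

To treat states with zero pressure we need an auxiliary fact. Its analogue for Newtonian gravity is Moulton's theorem [14]. For three masses and the present exponents it is due to Albouy and Fu [15, Theorem 3.9].

**Lemma 5.** Without pinned particles, and for any positive masses in a given order, there is exactly one balanced configuration up to translation.

*Proof.* A translation shifts all the $F_i$ equally, so we may take $W=0$. The flow $\dot r_i=-F_i$ decreases $E$. By (8) and (9), $\dot g_p=g_p(\Pi_p-1)$ is positive when $g_p$ is small. Each trajectory therefore stays in a compact subset of the open cone $r_1<\dots<r_M$, and accumulates at a critical point.

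By Lemma 1, every critical point in the cone is a nondegenerate minimum. The basins of attraction are thus open and disjoint, and they cover the cone. The cone is connected, so there is only one basin. ∎

Now pin $n$ particles at $r_0=0$ and let the other $M=N-n$ be mobile, with unit masses. Each pinned particle presses on the wall with force

$$P=F(0)-W .$$

A balanced configuration has $P=0$ exactly when it remains balanced with the cluster regarded as a mobile particle of mass $n$. By Lemma 5 there is exactly one such configuration. We define $W_n^+$ to be its common value. In particular $W_N^+=0$, and $W_1^+$ is the position of the rightmost particle in the unconstrained ground state.

**Proposition 6.** Let $1\le n<N$. For each $h>0$ there is exactly one balanced configuration with $r_1=h$, and it is analytic in $h$. Let $W_n(h)$ be its common value. There are numbers $0<h_n^-<h_n^+$ such that:

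- $P$ has the sign of $h_n^+-h$;
- $\sigma$ and $W_n'(h)$ have the sign of $h-h_n^-$;
- $W_n(h_n^+)=W_n^+$, and $W_n(h)\to W_{n+1}^+$ as $h\to0$.

*Proof.* The Jacobian of the equations $F_i=W$ in the variables $(r_2,\dots,r_M,W)$ is invertible. Indeed, suppose $Hv=\omega\mathbf 1$ with $v_1=0$. Pairing with $u$ gives $\omega U_M=\sigma v_1=0$. So $\omega=0$, and then $v=0$ by Lemma 2.

By (9), all gaps between mobile particles lie in $[(2a)^{1/s},(Na)^{1/s}]$. The map $r\mapsto r_1$ from balanced configurations to $(0,\infty)$ is therefore a proper local diffeomorphism. It follows that the balanced configurations form finitely many disjoint analytic graphs over $(0,\infty)$.

By (8), $P=h(\Pi_0-1)$. By (9), this is positive for small $h$ and negative for large $h$. Each graph thus contains a configuration with $P=0$. There is exactly one such configuration, so there is exactly one graph, and $P$ has exactly one zero $h_n^+$ on it.

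Differentiating along the graph gives $Hr'=W_n'\mathbf 1$, and pairing with $u$ gives $\sigma=U_MW_n'$. For small $h$ we have $\sigma\le H_{11}\le1-nK(h)<0$. At $h_n^+$, Lemma 1 applies with the cluster mobile. There $H$ is a principal submatrix of a positive definite matrix, so $\sigma>0$. Hence $\sigma$ vanishes at some $h_n^-\in(0,h_n^+)$. By the uniqueness in Lemma 3, it has no other zero.

As $h\to0$, any limit of these configurations is balanced, has mass $n+1$ at the origin, and has $P=0$. Hence $W_n(h)\to W_{n+1}^+$. ∎

Define $W_n^-=W_n(h_n^-)$. As $h$ increases from $0$ to $h_n^+$, the function $W_n$ first falls from $W_{n+1}^+$ to $W_n^-$ and then rises to $W_n^+$. In particular $W_n^-<W_{n+1}^+$.

*Order of the thresholds.* Let $n\le N-2$. Apply Corollary 4 to the marginal configuration, moving its first mobile particle to the wall. This gives $W_{n+1}^-<W_n^-$.

For the upper thresholds, take $N-n+1$ mobile masses $(n+\tau,1-\tau,1,\dots,1)$ with $0\le\tau<1$, and no pinned particles. Let $r(\tau)$ be the balanced configuration with $W=0$, so that $r_1(0)=-W_n^+$. It is smooth in $\tau$ by Lemmas 1 and 5. Differentiating $F_i=0$ gives

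$$\sum_jH_{ij}m_j\dot r_j=b_i,\qquad b_i=\int_{r_1}^{r_2}K(r_i-t)\,dt .$$

The $b_i$ are positive and nonincreasing in $i$. Append a final zero to this sequence and pair with $u$ to get

$$\sigma m_1\dot r_1=\sum_pU_p(b_p-b_{p+1})>0 .$$

Here $\sigma>0$, so $r_1$ is strictly increasing. By (9), the gaps stay bounded above and below as $\tau\to1$. Deleting the massless particle from any limit leaves the balanced configuration of the masses $(n+1,1,\dots,1)$. Thus $r_1\to-W_{n+1}^+$, and $W_{n+1}^+<W_n^+$.

*Classification.* Two unit particles at distance $g=r_j-r_i\ge0$ satisfy

$$F(r_j)-F(r_i)\le g-2f(g), \tag{15}$$

and the right side is negative for small $g>0$. Pulling two coincident particles apart symmetrically therefore lowers the energy. So at a local minimum the particles off the wall are distinct and balanced, $H\ge0$, and $P\ge0$ if the wall is occupied.

If $n=0$, Lemma 5 shows that the configuration is the unconstrained ground state, and $W>W_1^+$.

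If $1\le n<N$, Proposition 6 gives $h_n^-\le h\le h_n^+$, and Lemma 3 excludes $h=h_n^-$. Moving one particle a distance $\varepsilon$ off the wall changes the energy by

$$P\varepsilon-(n-1)\varepsilon^a+O(\varepsilon^2).$$

This excludes $P=0$ whenever $n\ge2$. For $n=1$, $P=0$ gives the unconstrained ground state at $W=W_1^+$.

Conversely, let $h_n^-<h<h_n^+$, so that $P>0$ and $H>0$. In a neighbourhood of this configuration, returning the $n$ particles to the wall lowers the energy. Positivity of $H$ then shows that it is a strict local minimum. The function $W_n$ maps $(h_n^-,h_n^+)$ bijectively onto $(W_n^-,W_n^+)$.

If $n=N$, then $P=-W$, and the same arguments give a local minimum exactly when $W<0$. This proves (a) and (b). For (c), minimise $W_{N-1}(h)=h-(N-1)ah^\theta$ over $h>0$. ∎

### 3.4. The barriers: proof of Theorem 2

The saddles with $n$ particles on the wall are the configurations of Proposition 6 with $0<h<h_n^-$. They correspond bijectively to $W\in(W_n^-,W_{n+1}^+)$. By Theorem 1, this is the range in which $X_n$ and $X_{n+1}$ coexist. Lemma 2 gives nondegeneracy and the index.

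*A path through $T_n$.* Start at $X_n$, whose first mobile particle is at $h_0$. Pin this particle at $h$ and decrease $h$ from $h_0$ to $0$. Keep $W$ fixed and keep the other mobile particles, if there are any, in equilibrium. Their Hessian is initially positive definite by Lemma 2, and the implicit function theorem applies as long as it remains so.

Nothing stops this continuation:

- Positivity of the diagonal entries in (10) keeps each mobile particle a fixed distance away from all other particles.
- The inequality $W=F_M\ge r_M-Nf(r_M)$ bounds the positions.
- Corollary 4 excludes a limit with singular Hessian.

At $h=0$ we reach a balanced configuration with $n+1$ particles on the wall and positive definite Hessian. By Proposition 6 it is $X_{n+1}$; this is immediate if $n+1=N$.

Along the path, $dE/dh=F_1-W$. At $h=0$ this is the pressure of $X_{n+1}$, which is positive. For $0<h<h_0$ it can vanish only at a balanced configuration other than $X_n$, that is, at $T_n$. Both ends are strict local minima. So the path passes through $T_n$, where $E$ has its unique maximum. Its tangent there is the vector $u$ of (12). Concatenating these paths proves "$\le$" in (4).

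At $W=W_n^-$, the same construction starts from the marginal configuration. There is now no other balanced configuration with $n$ particles on the wall. Hence $dE/dh>0$ on $[0,h_0)$, which proves the last claim of the theorem.

*No lower path exists.* We use a mountain-pass argument in the spirit of Hofer [16]. Suppose first that $W$ is not one of the thresholds, and fix $n$ with $n_1\le n<n_2$. Call a minimum $X_j$, with any labelling, of type A if $j\le n$ and of type B otherwise. Let $e$ be the infimum of $\max E$ over all paths in $[0,\infty)^N$ that join the two types. It suffices to show that $e=E(T_n)$.

Each component of $\{E<e\}$ contains a local minimum, and none contains both types. So $\{E<e\}$ splits into two relatively open, permutation-invariant sets $\mathcal A$ and $\mathcal B$. A point of $\{E\le e\}$ outside their closures is one of the finitely many local minima. If the closures were disjoint, compactness would keep the two types separated in $\{E\le e+\varepsilon\}$ for some $\varepsilon>0$. This would contradict the definition of $e$. Hence there is a point $\xi\in\bar{\mathcal A}\cap\bar{\mathcal B}$, and $E(\xi)=e$.

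Suppose that $\xi$ violates a first-order condition for a minimum. Then some coordinate direction $d$ is admissible and strictly decreases $E$ near $\xi$. Fix a small $\varepsilon>0$. Choose a convex relative neighbourhood $O$ of $\xi$ so small that $O+\varepsilon d\subset\{E<e\}$. Sliding along $d$ joins every point of $O\cap\{E<e\}$ to this connected set. These points then all have the same type, a contradiction.

Suppose next that $\xi_i=\xi_j>0$ for some $i\neq j$. By (15), the same argument applies to $O\cap\{r_j\ge r_i\}$, with $d$ the direction that pulls the pair apart. The other half of $O$ has the same type by symmetry. This is again a contradiction.

So $\xi$ is balanced with $P\ge0$, and it is not a local minimum. Since $W$ is not a threshold, $\xi=T_j$ for some $j$.

Near $T_j$, returning the $j$ particles to the wall lowers the energy. With those particles on the wall, the Morse lemma shows that $\{E<e\}$ has two local components. As $u^THu<0$, they are entered along $u$ and $-u$. The path constructed above joins them, within $\{E<e\}$, to $X_j$ and $X_{j+1}$. These two minima must have different types. Hence $j=n$ and $e=E(T_n)$.

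If $W$ is a threshold, then $X_{n_1}$, $X_{n_2}$ and $T_n$ still exist for nearby $W'$ and vary continuously. A path in the variables $r$ for $W$, extended by two short segments, is a path for $W'$. Letting $W'\to W$ gives the lower bound at $W$. ∎

### 3.5. The large-$N$ limit: proof of Theorem 3

Divide all lengths by $N^{1/s}$. The equations keep their form, with masses $1/N$ and with $w$ in place of $W$. Let $n/N\to D\in(0,1)$.

*Limits of balanced configurations.* Take balanced configurations whose common values converge to $w$. They are bounded, since $F_M\ge r_M-f(r_M)$. Along a subsequence, $r_2\to h$, $r_M\to L$, and the empirical measure of the mobile particles converges to a measure $\nu$ of mass $1-D$ on $[h,L]$.

Lemma 2 gives $H_{ii}>0$ for $i\ge2$. For $i=2$ this implies

$$\frac nNK(r_2)+\frac{M-2}NK(r_M-r_2)<1,$$

so $0<h<L$.

For $2\le p<M$, consider $Q=\sum_{j\ne p,p+1}m_jK(\cdot-r_j)$ on the $p$th gap. It is less than $1$ at both ends. The wall cluster ensures $Q''\ge c$, with $c>0$ independent of $N$ and $p$. Its mean over the gap therefore satisfies

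$$1-\frac{2a}{N}g_p^{-s}\le1-\frac{c\,g_p^2}{12}.$$

So these gaps tend to zero uniformly. The functions $F$ converge locally uniformly, and we obtain

$$t-Df(t)-(f*\nu)(t)=w\qquad(h\le t\le L). \tag{16}$$

Since $\sum_jm_jF(r_j)=\sum_jm_jr_j$, the limiting pressure satisfies $DP=\int r\,d\nu-w$.

The Appendix solves (16), with the following outcome. For fixed $D$, the solutions form one family, indexed by $z=(L+h)/(L-h)\in[z^-,\infty)$. Along it, $w$ increases strictly. The member $z^-$ is the profile (2), with $w=w^-(D)$. The pressure vanishes at a single point $z^+>z^-$, where $w=w^+(D)$.

*The upper threshold.* If $P=0$, then $0\le w=F(0)\le f(r_M)$, and so $r_M\le2f(r_M)$. These configurations are therefore bounded. Every limit has $P=0$, so $N^{-1/s}W_n^+\to w^+(D)$.

*The lower threshold.* We have $\bar F\ge\min_{t>0}(t-f(t))$ and $W_n^-<W_n^+$, so $N^{-1/s}W_n^-$ is bounded. By the preceding description, all its limit points are at least $w^-(D)$.

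For the reverse inequality we construct a configuration that is admissible in (13). Let $\rho$ be the bulk of (2), and let $\rho_\lambda$ be its dilation about the wall by $\lambda>1$, with the same mass. Differentiating (16) and rescaling gives

$$DK+K*\rho_\lambda=\lambda^{-s}\quad\text{on the support of }\rho_\lambda .$$

Place $M$ particles at equally spaced quantiles of $\rho_\lambda$. An interval of length $g$ has $\rho_\lambda$-mass $O(g^{1-\theta/2})$. All gaps are thus at least a constant times $N^{-1/(1-\theta/2)}$.

The mean of $K(\cdot-r)$ over the $p$th gap is a unimodal function of $r$, with maximum $O(g_p^{-s})$. The normalised distribution functions of the particles and of $\rho_\lambda$ differ by at most $1/M$. Integration by parts gives, uniformly in $p$,

$$\Pi_p=\lambda^{-s}+o(1)+O(N^{-1}g_p^{-s}).$$

The last term tends to zero because $s<1-\theta/2$. So the configuration is admissible for large $N$, and Lemma 3 yields

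$$\limsup N^{-1/s}W_n^-\le\frac1{1-D}\int\big(r-Df(r)\big)\rho_\lambda(r)\,dr .$$

As $\lambda\downarrow1$, the right side tends to $w^-(D)$, as one sees by integrating (16) against $\rho$. Hence $N^{-1/s}W_n^-\to w^-(D)$. Every limit of marginal configurations then has $z=z^-$. This proves (a).

*Counting.* By (a) and the order of the thresholds, the functions $w^\pm$ are nonincreasing. The Appendix shows that they are analytic and have the stated limits at $D=0$ and $D=1$. They are therefore strictly decreasing. By Theorem 1, $\mathcal N_N(w)/N$ converges to the length of the set $\{D:w^-(D)<w<w^+(D)\}$. This proves (b). ∎

## 4. Conclusions

For $-2<k<-1$ and every $N\ge2$, the local minima of the trapped Riesz gas at a hard wall form a single chain, labelled by the number of particles on the wall. The barrier between any two of them is set by the single-particle saddles along this chain. Although the energy is not convex, the point at which each state loses stability under compression solves the convex problem (13).

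For large $N$, metastability is not confined to a narrow window near $w_c$. There are of order $N$ metastable states throughout $w_c<w<l^{\rm uc}$, and the profile of [5] marks the end of the chain with the fewest particles on the wall. This suggests why it matched the simulations in [5]: a gas that passes particles to the wall only while it is unstable would stop there.

Our results concern the energy landscape, and we have not proved that any particular dynamics selects this state. Two further questions remain. One is whether $E(X_n)$ is convex in $n$. The other is the gas between two walls, where the network of Lemma 1 can have two negative conductances.

## Appendix

### A.1. Solution of the integral equation

Fix $0<D<1$ and $0<h<L$. Write $h=\ell(z-1)$ and $L=\ell(z+1)$. On $[h,L]$ put

$$\rho_0(r)=A_k[(r-h)(L-r)]^{-\theta/2},\qquad S=\int\rho_0=(\ell/l^{\rm uc})^s .$$

We use two classical facts about the kernel $|t|^{-s}$ with $0<s<1$ [17]. It is strictly positive definite on signed measures of finite energy, and

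$$\int_h^L|t-r|^{-s}[(r-h)(L-r)]^{(s-1)/2}\,dr=\frac{\pi}{\cos(\pi s/2)}\qquad(h\le t\le L).$$

This identity and its image under the inversion $r\mapsto1/r$ give, on $[h,L]$,

$$K*\rho_0=1,\qquad \big(K*(\rho_0/r)\big)(t)=(hL)^{-\theta/2}t^{-s}. \tag{A.1}$$

By reflection, $f*\rho_0$ vanishes at $(h+L)/2$. By the substitution $r\mapsto hL/r$, the function $f*(\rho_0/r)$ vanishes at $\sqrt{hL}$. Integrating (A.1) from these points shows that (16) is solved by

$$\rho=\Big(1-\frac\kappa r\Big)\rho_0,\qquad \kappa=a\theta D(hL)^{\theta/2},\qquad w=\frac{h+L}2-\frac\kappa\theta. \tag{A.2}$$

There is no other solution on $[h,L]$, for any value of $w$. To see this, let $\nu$ be one and put $\eta=\nu-\rho$. Then $f*\eta$ equals a constant $C$ on $[h,L]$, so $K*\eta=0$ almost everywhere there. Pairing with $\rho_0$ shows that $\eta$ has total mass zero.

The distribution function $\Phi$ of $\eta$ is therefore bounded and supported in $[h,L]$, and $K*\Phi=f*\eta=C$ there. Positive definiteness gives $\Phi=C\rho_0$. Since $\rho_0$ is unbounded, $C=0$ and $\eta=0$.

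It remains to impose the mass $1-D$. By (A.1) and the symmetry of $K$,

$$\kappa\int\frac{\rho_0}r\,dr=D\,b(z),\qquad b(z)=\int K\rho_0\,dr=a\theta A_k\int_{-1}^1\frac{(1-t^2)^{-\theta/2}}{(z+t)^{s}}\,dt. \tag{A.3}$$

Here $b(1)=1$ and $b(\infty)=0$. Apply the beta integral

$$\int_{-1}^1(1-t^2)^{\mu-1}(z+t)^{-2\mu}\,dt=2^{2\mu-1}B(\mu,\mu)(z^2-1)^{-\mu}$$

with $\mu=1-\theta/2$. It gives $b'=-s\phi/(z^2-1)$. Thus $b=1-\psi$, and $\psi$ increases from $0$ to $1$.

The mass condition is $S-Db=1-D$. With $\chi=\kappa/\ell$, all parameters are now functions of $D$ and $z$:

$$S=1-D\psi,\qquad \ell=l^{\rm uc}S^{1/s},\qquad \chi=\frac{D\phi}S,\qquad w=\ell\Big(z-\frac\chi\theta\Big). \tag{A.4}$$

Since $\int r\rho\,dr=\ell(z-\chi)S$, the pressure is

$$P=\ell\Big(\frac{\phi}{\theta S}-\phi-z\psi\Big). \tag{A.5}$$

The density $\rho$ is nonnegative exactly when $\kappa\le h$, that is, when $\chi\le z-1$.

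### A.2. The two limiting curves

Primes denote derivatives in $z$ at fixed $D$. From (A.4),

$$\frac{\ell'}\ell=-\frac\chi{z^2-1},\qquad \frac{\chi'}\chi=\frac{\theta z+s\chi}{z^2-1}.$$

These give $[\ell(z-\chi)S]'=Sw'$, together with

$$w'=\ell\,\frac{(z-\chi)^2-1}{z^2-1},\qquad P'=-\psi\,w'. \tag{A.6}$$

Also $(s/\theta)\phi'=z\psi'$, so

$$\psi<\frac s\theta\phi<z\psi\qquad(z>1). \tag{A.7}$$

The function $z-1-\chi$ is negative near $z=1$ and positive for large $z$. At any of its zeros, $\chi'=(z-s)/(z+1)<1$. It therefore has a single zero $z^-$, which is simple, and $\rho\ge0$ exactly for $z\ge z^-$. By (A.6), $w$ increases strictly and $P$ decreases strictly on this range.

At $z^-$ we have $\kappa=h$, so (A.2) becomes (2) and (3). The condition $\chi=z-1$ is equivalent to $S=S^-$. By (A.5) and (A.7),

$$\frac{P}{\ell}\Big|_{z^-}=\frac s\theta\phi-\psi+\frac s\theta(z-1)\psi>0 .$$

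Since $P\to-\infty$ as $z\to\infty$, the pressure has a single zero $z^+>z^-$ on this range. It is simple, and there $S=S^+$. This gives (5) and $w^-<w^+$. By the implicit function theorem, $z^\pm$ and $w^\pm$ are analytic in $D$.

*The limit $D\to0$.* Here $S\to1$ uniformly in $z$. So at $z^+$ we have $z\psi/\phi=1/(\theta S)-1\to s/\theta$. This ratio exceeds $s/\theta$ for $z>1$ by (A.7), and it diverges as $z\to\infty$. Hence $z^+\to1$, and so $z^-\to1$. By (A.4), $w^\pm\to l^{\rm uc}$.

*The limit $D\to1$.* At $z^-$ we have $D=(z-1)/(\phi+(z-1)\psi)$. This function of $z$ tends to $0$ as $z\to1$. It is always less than $1$, because $\int\rho_0/r<S/h$ and (A.3) give $1-\psi<\phi/(z-1)$. Hence $z^-\to\infty$, and so $z^+\to\infty$. In particular, every $z>1$ occurs on both curves.

On the lower curve, $h/L\to1$. Then (3) gives $h\to(a\theta)^{1/s}$ and $w^-\to w_c$.

On the upper curve, $0\le w^+=\int r\rho\,dr\le(1-D)L$. Equation (16) gives $L\le w^++f(L)$, so $DL\le f(L)$ and $L$ stays bounded. Hence $w^+\to0$.
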